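# Limits on Average-Case Learning in Sequential Stochastic Shortest Path Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borrero, Sauré and Trigo show that sequential stochastic shortest path interdiction becomes a linear bandit once the follower's responses are known. They test their policies on Bernoulli costs with independent uniform means. We show that, under this prior, interdiction can be much harder than any linear semi-bandit of the same dimension, even if the leader is told every response in advance. For large $m$ and $\ln^8 m\le L\le m$, we construct a budget and a network with at most $m$ arcs, some parallel, and at most $L$ arcs per path, on which every policy has Bayesian regret $\Omega\big(mL\ln^2(1+T/(m^2L))\big)$ at every horizon $T$. The coefficient $mL$ has the largest possible order, because exact posterior sampling has regret at most $(16+o(1))\,mL\ln^2T$ on every network. For linear semi-bandits the corresponding coefficient is $O(m)$. Without parallel arcs our lower bound has coefficient $\sqrt m\,L$. If some mean costs are known constants, no bound polynomial in $m$ and $\ln T$ is possible. We give a network with $O(n)$ arcs, only two of them unknown, on which every policy has Bayesian regret $\Omega(2^n)$ at horizon $4^n$.

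**Key words:** Network interdiction, Multi-armed bandits, Bayesian regret, Lower bounds

## 1. Introduction

**Motivation and Objective.** In the model of Borrero, Sauré and Trigo (henceforth BST), a leader repeatedly blocks arcs of a network. A follower who knows the mean costs then takes a shortest remaining path. The leader sees the path and noisy costs along it.

BST separate these two kinds of feedback. The paths confine the mean cost vector to a polyhedron $\mathcal U$, and within $\mathcal U$ the leader faces a linear bandit. BST derive a regret lower bound $\kappa\ln T$ and adapt linear bandit policies to $\mathcal U$.

The constant $\kappa$ depends on the instance, and its size on a random instance is left open. For a linear semi-bandit, random means make near-ties between the best actions unlikely, and learning is cheap on average. One might hope that interdiction inherits this property. We show that it does not, and we measure the loss.

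**Model.** We use the cost model of BST's experiments, in which costs are Bernoulli and their means are independent and uniform on $[0,1]$. We also consider networks in which some means are known. Performance is the regret averaged over this prior. The leader receives $\mathcal U$ for free, so our lower bounds survive any improvement in the way $\mathcal U$ is learned or used.

**Main contributions.** Our first contribution is a lower bound for networks whose means are all unknown (Theorem 1). For large $m$, $\ln^8m\le L\le m$ and a suitable budget, the coefficient of $\ln^2T$ can be $\Omega(mL)$ with parallel arcs and $\Omega(\sqrt m\,L)$ without them. For $L=m$ these orders are $m^2$ and $m^{3/2}$, against $O(m)$ for every linear semi-bandit under the same prior (Proposition 1). No mean is chosen adversarially. The topology itself creates near-ties, and it places them where the follower's responses cannot resolve them.

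Our second contribution shows that, when some means are known, the coefficient can be exponential in the number of arcs (Theorem 2). This requires no parallel arcs and only two unknown means.

Finally, we show that the order $mL$ is exact. When all means are unknown, BST's Thompson sampling policy, run with the exact posterior, has coefficient at most $16mL$ on every network (Theorem 3). In the worst case over networks with parallel arcs, and in the stated range of $L$, its coefficient can therefore be improved by at most an absolute constant factor.

**Organization of the manuscript.** Section 2 discusses earlier work and Section 3 states the model. Section 4 contains the construction and the lower bounds, and Section 5 the upper bounds. Section 6 concludes. All proofs are in Appendix A.

**Notation.** For a set of arcs $S$ we write $\mu(S)=\sum_{a\in S}\mu_a$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

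## 2. Literature Review

**Network Interdiction.** Smith and Song (2020) survey the field. Borrero et al. (2016) introduced sequential shortest path interdiction with unknown deterministic costs, and Yang et al. (2021) studied it under weaker feedback. The closest work to ours is BST. Their lower bound is asymptotic and concerns one instance at a time, and their policies are assessed numerically. We take from them the polyhedron $\mathcal U$ and the observation (their Lemma 1) that competing optimal actions block each other's responses.

**Multi-armed bandit.** Lai (1987) showed that Bayesian regret with finitely many independent arms and smooth priors has order $\ln^2T$. The second logarithm comes from integrating over near-ties, and we use the same idea. Atsidakou et al. (2023) proved finite-time upper bounds of this type for a Bayesian UCB policy. Their bound for linear bandits is expressed through an expected inverse gap, and the analogous quantity for interdiction drives our results.

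For semi-bandits with a given gap $\Delta$, Kveton et al. (2015) proved a lower bound of order $mL\ln T/\Delta$ using perfectly correlated costs. With independent costs the factor $L$ drops to a polylogarithm (see Perrault et al. 2020). Our costs are independent, and our factor $L$ comes from the frequency of near-ties between long paths.

Exponential lower bounds are known in neighboring problems. Zhang and Combes (2021) give one for Thompson sampling on particular semi-bandit instances. Bollini et al. (2026) give one, in terms of the bit complexity of payoffs, for Stackelberg games with unobserved follower types. Theorem 2 holds for all policies, under a uniform prior, and with the follower's responses known.

**Random weights in optimization.** The isolation lemma of Mulmuley et al. (1987), and its continuous form in Beier and Vöcking (2006), bound the probability of a near-tie for a linear objective. Lemma 3 adapts their one-coordinate argument to interdiction. The use of doubling weights to produce exponentially many trade-offs between two path costs goes back to Hansen (1980).

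## 3. Model formulation

Let $G$ be a directed network with origin $o$, destination $z$ and $m$ arcs. Parallel arcs are allowed unless we say otherwise. Let $\mathcal P$ be the set of $o$–$z$ paths, each with at most $L$ arcs. An *action* is a set $B$ of at most $K$ arcs, where $K\ge1$ and no action disconnects $z$ from $o$.

**Costs.** An arc $a$ is *unknown* if its mean $\mu_a$ is uniform on $[0,1]$, independently of the other means. It is *known* if $\mu_a\in[0,1]$ is a given constant. Conditionally on $\mu$, costs are Bernoulli with these means, independently across arcs and periods.

**The evader's response.** The response $S(B,\mu)$ minimizes $\mu(S)$ over the paths that avoid $B$, with ties broken by a fixed order on $\mathcal P$. Define

$$v(B,\mu)=\mu(S(B,\mu)),\qquad V(\mu)=\max_B v(B,\mu),$$

$$\mathcal U(\mu)=\{\nu\in[0,1]^m: S(B,\nu)=S(B,\mu)\text{ for all }B\}.$$

The set $\mathcal U(\mu)$ is defined by linear inequalities, some strict, and is therefore convex.

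**The interdictor's decision.** Before period 1 the leader is told the response to every action, and hence $\mathcal U(\mu)$. In period $t$ she chooses $B^t$ and observes the costs on $S^t=S(B^t,\mu)$. A policy $\pi$ may randomize and may depend on the horizon. Its regret and Bayesian regret are

$$\mathcal R^\pi(T,\mu)=\mathbb E_\mu\sum_{t=1}^T\big(V(\mu)-\mu(S^t)\big),\qquad \mathcal{BR}^\pi(T)=\mathbb E\,\mathcal R^\pi(T,\mu).$$

A policy is *consistent* if $\mathcal R^\pi(T,\mu)=o(T^\eta)$ for every $\eta>0$ and every $\mu$ in the support of the prior.

## 4. Limits on Achievable Performance

### 4.1. Two lower bounds

**Theorem 1.** *There are absolute constants $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, $\ln^8m\le L\le m$, $r\in\{1,2\}$ and $M=m^{1/r}$. There are a budget and an acyclic network with at most $m$ arcs, all unknown, and at most $L$ arcs per path, such that:*

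*(i) for every policy and every $T\ge1$,*

$$\mathcal{BR}^\pi(T)\ge c\,ML\,\ln^2\Big(1+\frac{T}{M^2L}\Big);$$

*(ii) on a set of mean vectors of prior probability at least $c$, every consistent policy satisfies $\liminf_{T}\mathcal R^\pi(T,\mu)/\ln T\ge cML$.*

*For $r=2$ the network has no parallel arcs.*

Part (ii) shows that the difficulty is not confined to rare instances.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $n\ge3$ there is an acyclic network without parallel arcs, with fewer than $32n$ arcs of which exactly two are unknown, such that with budget $K=n$:*

*(i) for every policy and every $T\ge 1$, $\ \mathcal{BR}^\pi(T)\ge c\,2^n\ln^2(1+4^{-n}T)$;*

*(ii) on a set of mean vectors of prior probability at least $c$, every consistent policy satisfies $\liminf_T\mathcal R^\pi(T,\mu)/\ln T\ge c\,2^n$.*

At $T=4^n$ the bound in (i) has order $\sqrt T$. Hence, if arcs may be known, no policy has Bayesian regret polynomial in $m$ and $\ln T$ on all networks. The known means in the construction have at most $n$ binary digits.

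### 4.2. The construction

Both theorems use the same design. The follower chooses between two long paths, and the leader's action moves cost from one to the other in fine steps. The leader's best action nearly balances the two paths, and this produces a near-tie between her two best actions.

A *strand* is a path of $r$ arcs. A *bundle* is a set of strands in parallel, and a *link* is a series of bundles. The cost of a link is the mean cost of its cheapest traversal. For $r=2$ a link has no parallel arcs.

Take nodes $u_0=o$, $u_0'=z$, and $u_j,p_j,u_j',p_j'$ for $j=1,\dots,n$. Level $j$ has a *crossing* link $p_j\to p_j'$ and the following links.

| Link | Upper | Lower |
|---|---|---|
| gate | $u_{j-1}\to p_j$ | $p_j'\to u_{j-1}'$ |
| connector | $p_j\to u_j$ | $u_j'\to p_j'$ |
| detour | $u_{j-1}\to u_j$ | $u_j'\to u_{j-1}'$ |
| ramp (for $j\ge2$) | $o\to u_{j-1}$ | $u_{j-1}'\to z$ |

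There are also two *trunks*: a path $Q$ from $u_n$ to $z$, and a path $Q'$ from $o$ to $u_n'$. All links and trunks are internally disjoint. The order $u_0,p_1,u_1,\dots,u_n,u_n',p_n',\dots,p_1',u_0'$ shows that the network is acyclic.

Each gate of level $j$ is one bundle of $W_j$ strands. Every other bundle of level $j$ has $W_j+1$ strands. The budget is $K=\sum_jW_j$.

Let $\gamma_j$ be the total cost of the upper gate and upper connector of level $j$, and let $\gamma_j+\alpha_j$ be the cost of the upper detour. Define $\gamma_j'$ and $\alpha_j'$ in the same way on the lower side. For $\delta>0$, call $\mu$ *$\delta$-tuned* if the following hold.

- **(T1)** $\alpha_1>\delta$ and $\alpha_j>\sum_{i<j}\alpha_i$ for all $j$, and likewise for $\alpha'$.
- **(T2)** Each ramp of level $j$ costs more than the total cost of the detours of levels $i<j$ on its side.
- **(T3)** Every path through a crossing costs less than $\min\{\mu(Q),\mu(Q')\}$.

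For an integer $x=\sum_{j=1}^n x_j2^{j-1}$ with $x_j\in\{0,1\}$, set

$$f(x)=\mu(Q)+\sum_j(\gamma_j+x_j\alpha_j),\qquad g(x)=\mu(Q')+\sum_j\big(\gamma_j'+(1-x_j)\alpha_j'\big).$$

For tuned $\mu$, these are the follower's costs through $Q$ and $Q'$ when the leader closes the upper gate where $x_j=1$ and the lower gate elsewhere. For even $x$, let

$$h_x(\mu)=g(x+1)-f(x).$$

**Lemma 1.** *No action disconnects the network. If $\mu$ is $\delta$-tuned, at most one even $x$ satisfies $|h_x(\mu)|\le\delta$. For such an $x$:*

*(a) $V(\mu)=\max\{f(x),g(x+1)\}$;*

*(b) every response containing $Q'$ costs at most $g(x+1)$, and every other response costs at most $f(x)$;*

*(c) if $\nu$ is $\delta$-tuned, agrees with $\mu$ off the trunks and has $|h_x(\nu)|\le\delta$, then every action has the same response under $\nu$ and $\mu$.*

Thus the optimal action depends on the sign of $h_x$, and no response reveals that sign.

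**Example 1.** Let $n=K=1$, $\gamma_1=\gamma_1'=0$ and $\alpha_1=\alpha_1'=1/2$, and let the trunks have large costs $q$ and $q'$. The two useful actions have values $\min\{q,q'+1/2\}$ and $\min\{q+1/2,q'\}$. If $|q-q'|<1/2$, the responses reveal this fact. The leader must still sample costs to learn which of $q$ and $q'$ is larger. With $n$ levels, this situation recurs in $2^{n-1}$ disjoint windows of values of $q'-q$. ■

The next lemma turns these windows into regret. Suppose that $Q'$ has $\ell$ unknown arcs, and let $J(\mu)$ be the set of those whose mean lies in $[1/4,3/4]$. Given $\varepsilon>0$ and $J(\mu)\neq\emptyset$, obtain $\mu^+$ from $\mu$ by adding $3\varepsilon/|J(\mu)|$ to every coordinate in $J(\mu)$. Let $E_\varepsilon$ be the set of $\delta$-tuned $\mu$ in the support of the prior such that

$$|J(\mu)|\ge\ell/4,\qquad J(\mu^+)=J(\mu),\qquad h_x(\mu)\in[-2\varepsilon,-\varepsilon)\ \text{ for some even }x.$$

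**Lemma 2.** *Let $\rho>0$, and suppose that $\mathbb P(E_\varepsilon)\ge\rho\,\varepsilon/\delta$ for all $\varepsilon\le\delta/2$. Then, for every policy and every $T\ge 1$,*

$$\mathcal{BR}^\pi(T)\ge\frac{\rho\,\ell}{1100\,\delta}\,\ln^2\Big(1+\frac{\delta^2T}{\ell}\Big).$$

*Moreover, every consistent policy has $\liminf_T\mathcal R^\pi(T,\mu)/\ln T\ge\ell/(96\delta)$ for all $\mu\in E_{\delta/2}$.*

For Theorem 2 we set $\alpha_j$ and $\alpha_j'$ to powers of two. For Theorem 1 all means are random, so tuning must come from the topology. Wide bundles give small costs, and long series of bundles make those costs predictable. The finest levels need the widest bundles, so we require a relative accuracy of only about $j^{-2}$ at level $j$. The arc counts of the fine levels then form a convergent series, and no logarithmic factor is lost.

## 5. A Matching Guarantee for Posterior Sampling

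In Lemma 3 and Theorem 3 all arcs are unknown. Almost surely $\mu$ is *generic*, meaning that distinct paths have distinct costs. All optimal actions then have the same response $S^*(\mu)$. Define

$$\Delta(\mu)=V(\mu)-\max\{v(B,\mu):B\cap S^*(\mu)\ne\emptyset\}.$$

This gap ignores the actions that leave $S^*(\mu)$ open. Once $\mathcal U(\mu)$ is known, none of them can appear better than an optimal action.

**Lemma 3.** *If all arcs are unknown, then $\mathbb P(\Delta\le\varepsilon)\le m\varepsilon$ for every $\varepsilon>0$.*

Let TS be the policy that in period $t$ draws $\nu^t$ from the exact posterior, given $\mathcal U(\mu)$ and the past observations, and plays an optimal action for $\nu^t$. This is BST's Algorithm 2, with all arcs retained and without their approximate sampling scheme.

**Theorem 3.** *For every network whose arcs are all unknown, and every budget,*

$$\limsup_{T\to\infty}\frac{\mathcal{BR}^{\rm TS}(T)}{\ln^2T}\le16\,mL .$$

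*In addition, $\mathcal{BR}^{\rm TS}(T)\le C\,m^2\ln(2L)\,(m+\ln T)\ln T$ for all $T\ge2$.*

Theorems 1 and 3 together give the worst-case coefficient.

**Corollary 1.** *Let $m\ge m_0$ and $\ln^8m\le L\le m$. Consider all budgets and all networks with at most $m$ arcs, all unknown, and at most $L$ arcs per path. The largest value of*

$$\limsup_{T\to\infty}\ \inf_\pi\ \mathcal{BR}^\pi(T)/\ln^2T$$

*lies between $c\,mL$ and $16\,mL$. For networks without parallel arcs it lies between $c\sqrt m\,L$ and $16\,mL$.*

**Remark 1.** A leader who is not told the responses can first play every action once. The cost of doing so does not depend on $T$, so Corollary 1 is unchanged. The finite-horizon bound in Theorem 3 does not include this cost. ■

For comparison, a *linear semi-bandit* has $m$ Bernoulli components with independent uniform means. Its arms are subsets $S$ of the components. Arm $S$ reveals its components and has mean reward $\mu(S)$ plus a known constant that may depend on the arm.

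**Proposition 1.** *In every linear semi-bandit, $\limsup_T\mathcal{BR}^{\rm TS}(T)/\ln^2T\le16\,m$.*

**Remark 2 (Connection to linear bandits).** These results are compatible with BST's reduction, because conditioning on $\mathcal U(\mu)$ destroys the independence of the means. In a linear semi-bandit, the optimal arm changes at most once as a single mean increases. In our networks, the optimal response alternates many times between the two trunks. The follower's responses identify the relevant window, but not the side of the tie on which $\mu$ lies. Known constants, which are harmless in Proposition 1, make exponentially many windows possible. ■

## 6. Conclusions

Knowing the follower's responses makes interdiction linear, but does not make it as easy on average as a linear semi-bandit. With uniform means, parallel arcs and $\ln^8m\le L\le m$, the worst-case coefficient of $\ln^2T$ has order $mL$, and exact posterior sampling attains this order. With some known means, the coefficient can be exponential in $m$.

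Three questions remain. Without parallel arcs, our bounds differ by a factor of $\sqrt m$. Our constructions use budgets that grow with the network, so fixed budgets are not covered. Finally, the upper and lower bounds match as $T\to\infty$, but not at horizons polynomial in $m$.

## References

Atsidakou, A., Kveton, B., Katariya, S., Caramanis, C. and Sanghavi, S. (2023), 'Finite-time logarithmic Bayes regret upper bounds', *NeurIPS*. arXiv:2306.09136.

Beier, R. and Vöcking, B. (2006), 'Typical properties of winners and losers in discrete optimization', *SIAM Journal on Computing* **35**(4), 855–881.

Bollini, M., Bacchiocchi, F., Coutts, S., Castiglioni, M. and Marchesi, A. (2026), 'Learning in Bayesian Stackelberg games with unknown follower's types', arXiv:2602.00771.

Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2016), 'Sequential shortest path interdiction with incomplete information', *Decision Analysis* **13**(1), 68–98.

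Borrero, J. S., Sauré, D. and Trigo, N., 'Optimal sequential stochastic shortest path interdiction', manuscript.

Feller, W. (1971), *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edn, Wiley.

Hansen, P. (1980), Bicriterion path problems, *in* 'Multiple Criteria Decision Making Theory and Application', Springer, pp. 109–127.

Kveton, B., Wen, Z., Ashkan, A. and Szepesvári, C. (2015), 'Tight regret bounds for stochastic combinatorial semi-bandits', *AISTATS*. arXiv:1410.0949.

Lai, T. L. (1987), 'Adaptive treatment allocation and the multi-armed bandit problem', *Annals of Statistics* **15**(3), 1091–1114.

Lattimore, T. and Szepesvári, C. (2020), *Bandit Algorithms*, Cambridge University Press.

Maurey, B. (1991), 'Some deviation inequalities', *Geometric and Functional Analysis* **1**(2), 188–197.

Mulmuley, K., Vazirani, U. V. and Vazirani, V. V. (1987), 'Matching is as easy as matrix inversion', *Combinatorica* **7**(1), 105–113.

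Perrault, P., Boursier, E., Perchet, V. and Valko, M. (2020), 'Statistical efficiency of Thompson sampling for combinatorial semi-bandits', *NeurIPS*. arXiv:2006.06613.

Russo, D. and Van Roy, B. (2014), 'Learning to optimize via posterior sampling', *Mathematics of Operations Research* **39**(4), 1221–1243.

Smith, J. C. and Song, Y. (2020), 'A survey of network interdiction models and algorithms', *European Journal of Operational Research* **283**(3), 797–811.

Yang, J., Borrero, J. S., Prokopyev, O. A. and Sauré, D. (2021), 'Sequential shortest path interdiction with incomplete information and limited feedback', *Decision Analysis* **18**(3), 218–244.

Zhang, R. and Combes, R. (2021), 'On the suboptimality of Thompson sampling in high dimensions', *NeurIPS*.

## Appendix A: Proofs of main results

**Proof of Lemma 1.** Only the trunks and crossings lead from unprimed to primed nodes, and nothing leads back. So every path uses exactly one of them.

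Let *route $j$* consist of the upper ramp, upper gate, crossing, lower gate and lower ramp of level $j$. Route 1 has no ramps. Each route joins $o$ to $z$, and distinct routes share no arcs. Severing route $j$ requires at least $W_j$ of its arcs. Exactly $W_j$ suffice only when they close one of its gates, with one arc on each strand.

Since $K=\sum_jW_j$, every action either leaves a path open in some route, or closes exactly one gate per level and blocks nothing else. Call an action of the second kind *coded*. Its code $y$ has $y_j=1$ when the upper gate of level $j$ is closed. A coded action leaves the detours and trunks open, so no action disconnects the network.

Now let $\mu$ be $\delta$-tuned. By (T3), the response to an uncoded action passes through a crossing and costs less than $\mu(Q)$. This response is determined by the means off the trunks.

Under a coded action no crossing can be used, because a path through a crossing uses both gates of that level. By (T2), a cheapest open path through $Q$ uses no ramp. Since $\alpha_j>0$, it uses the gate and connector where the gate is open, and the detour elsewhere. Its cost is therefore $f(y)$. In the same way, a cheapest open path through $Q'$ costs $g(y)$.

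By (T1), $f$ is strictly increasing and $g$ is strictly decreasing. For even $x$ we have $f(x+1)=f(x)+\alpha_1$ and $g(x)=g(x+1)+\alpha_1'$. Hence

$$h_x-h_{x+2}\ge\alpha_1+\alpha_1'>2\delta, \tag{1}$$

so at most one even $x$ has $|h_x|\le\delta$.

For such an $x$, we have $f(x)<g(x)$ and $f(x+1)>g(x+1)$. The follower therefore uses $Q$ at cost $f(y)\le f(x)$ when $y\le x$. He uses $Q'$ at cost $g(y)\le g(x+1)$ when $y\ge x+1$. Together with $\mu(Q)\le f(x)$, this proves (a) and (b).

Under $\nu$, each coded action leads to the same trunk as under $\mu$, and each uncoded action leads to a crossing. The rest of each response depends only on the means off the trunks. This proves (c). ■

**Proof of Lemma 2.** Fix $\varepsilon\le\delta/2$ and $\mu\in E_\varepsilon$, with its even index $x$. The vector $\mu^+$ is $\delta$-tuned and has $h_x(\mu^+)\in[\varepsilon,2\varepsilon)$. By Lemma 1(c), the two vectors induce the same responses.

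Let $N$ count the periods up to $T$ whose response contains $Q'$. Write $R=\mathcal R^\pi(T,\mu)$ and $R^+=\mathcal R^\pi(T,\mu^+)$. Lemma 1(a) and (b) give

$$R\ge\varepsilon\,\mathbb E_\mu N,\qquad R^+\ge\varepsilon\,\mathbb E_{\mu^+}(T-N).$$

The observations have different laws under $\mu$ and $\mu^+$ only in the periods counted by $N$. The divergence of Bernoulli$(p)$ from Bernoulli$(q)$ is at most $(p-q)^2/(q(1-q))$. So each such period contributes divergence at most

$$|J|\cdot\frac{16}{3}\Big(\frac{3\varepsilon}{|J|}\Big)^2\le\frac{192\,\varepsilon^2}{\ell}=:k .$$

By the chain rule, the divergence between the laws of the two histories is at most $k\,\mathbb E_\mu N\le kR/\varepsilon$.

The Bretagnolle–Huber inequality states that $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $F$ (Lattimore and Szepesvári 2020, Theorem 14.2). With $F=\{N\ge T/2\}$ it yields

$$R+R^+\ge\frac{\varepsilon T}{4}\,e^{-kR/\varepsilon}. \tag{2}$$

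For a consistent policy, the left side is $o(T^\eta)$ for every $\eta>0$. Taking logarithms gives $\liminf R/\ln T\ge\varepsilon/k$. At $\varepsilon=\delta/2$ this is the second claim.

For an arbitrary policy, put $s=k(R+R^+)/\varepsilon$. Then (2) gives $e^{2s}-1\ge se^s\ge kT/4$, so

$$R+R^+\ge\frac{\ell}{384\,\varepsilon}\ln\Big(1+\frac{48\,\varepsilon^2T}{\ell}\Big). \tag{3}$$

The map $\mu\mapsto\mu^+$ preserves $J$, and it is a translation on each part of $E_\varepsilon$ where $J$ is constant. It is therefore injective and preserves the prior measure. Take $\varepsilon=2^{-i-1}\delta$ for $i\ge0$. The sets $E_\varepsilon$ and their images are pairwise disjoint, since they place the unique $h_x\in[-\delta,\delta]$ in disjoint intervals.

Integrating (3) over these sets, with $Y=\delta^2T/\ell$, gives

$$\mathcal{BR}^\pi(T)\ge\frac{\rho\,\ell}{384\,\delta}\sum_{i\ge0}\ln(1+4^{-i}Y).$$

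The $i$th term is at least $\max\{0,\ln(1+Y)-i\ln4\}$. Comparison with an integral shows that the sum is at least $\ln^2(1+Y)/(2\ln4)$. Finally, $768\ln4<1100$. ■

**Proof of Theorem 1.**

*Step 1: bundles.* The distribution function of the cost of a strand lies between $y^r/4$ and $y^r$ for $y\in[0,r]$. Hence the cost $X_W$ of a bundle of $W$ strands satisfies

$$1-Wy^r\le\mathbb P(X_W>y)\le e^{-Wy^r/4}\qquad(y\ge0).$$

Integrating gives

$$\mathbb EX_W\ge cW^{-1/r},\qquad \mathbb EX_W^2\le CW^{-2/r}. \tag{4}$$

*Step 2: parameters.* We will fix absolute constants $\Lambda\ge1$, then $D\ge1$, then $m_0$. Put $\ell=\lfloor L/4\rfloor$ and $\delta=(D/m)^{1/r}$. Let $n$ be the largest integer with $2^n\delta\le\sqrt\ell$. For large $m$ we have $\delta\le1$ and $1\le n\le3\ln m$. Define

$$s_j=2^j\delta,\qquad W_j=\big\lceil(\Lambda j^6/s_j)^r\big\rceil,\qquad I_j=\Big(s_j\big(2-\tfrac1j\big),\ s_j\big(2-\tfrac1{j+1}\big)\Big).$$

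Let $d_j\le 2s_j$ be the midpoint of $I_j$, and let $\lambda_j\ge s_j/(2j^2)$ be its length. Put $e_j=\mathbb EX_{W_j+1}$.

Each connector and crossing of level $j$ is a single bundle. Each detour and ramp is a series of $k_j=\lceil d_j/e_j\rceil$ bundles. Each trunk has $\ell$ arcs.

*Step 3: conditions (T1) and (T2).* By (4), every bundle of level $j$ has expected cost at most $Cs_j/(\Lambda j^6)$. This is at most $\lambda_j/8$ when $\Lambda$ is large. A detour or ramp then has expected cost within $\lambda_j/8$ of $d_j$. Again by (4), its variance is at most

$$Ck_je_j^2\le C(d_j+e_j)e_j\le \frac{Cs_j^2}{\Lambda j^6}.$$

By Chebyshev's inequality, its cost differs from $d_j$ by $\lambda_j/4$ or more with probability at most $C/(\Lambda j^2)$. By Markov's inequality, the same bound holds for each of the events $\gamma_j\ge\lambda_j/4$ and $\gamma_j'\ge\lambda_j/4$.

Let $H$ be the event that none of these failures occurs at any level. It depends only on the means off the trunks. Fix $\Lambda$ so that $\mathbb P(H)\ge1/2$.

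On $H$, the interval $I_j$ contains $\alpha_j$, $\alpha_j'$ and the costs of all detours and ramps of level $j$. Any numbers $y_i\in I_i$ satisfy

$$\sum_{i<j}y_i\le\big(2-\tfrac1j\big)\sum_{i<j}s_i<\big(2-\tfrac1j\big)s_j=\inf I_j .$$

Also $\inf I_1=2\delta$. So (T1) and (T2) hold on $H$.

*Step 4: size.* With $\Lambda$ fixed, (4) gives

$$k_j\le1+Cs_j(W_j+1)^{1/r}\le C(j^6+s_j).$$

Considering the cases $s_j\ge j^6$ and $s_j<j^6$ separately, the number of arcs in level $j$ is at most

$$Ck_j(W_j+1)\le C\big(s_j+j^{18}s_j^{-r}\big).$$

Since $\sum_j s_j\le2\sqrt\ell$ and $\sum_jj^{18}2^{-j}<\infty$, the levels contain at most $C_1(\sqrt\ell+\delta^{-r})$ arcs in total. Here $C_1\ge1$ does not depend on $D$. Fix $D=4C_1$. For large $m$ the network then has at most $m/2+C_1\sqrt m+m/4\le m$ arcs.

Outside the trunks, a path has at most $C\sum_jk_j\le C(n^7+\sqrt\ell)$ arcs. Because $L\ge\ln^8m$, this is less than $\ell/4$ for large $m$. So every path has at most $L$ arcs, and (T3) holds whenever both trunks cost at least $\ell/4$.

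*Step 5: the probability of $E_\varepsilon$.* Let $\varepsilon\le\delta/2$. Fix means off the trunks for which $H$ holds; probabilities in this step are conditional on them.

Write $h_x=Z-\theta_x$, where $Z=\mu(Q')-\mu(Q)$ and $\theta_x$ is now a constant. Both $f(x)-\mu(Q)$ and $g(x+1)-\mu(Q')$ lie in $[0,2\sum_js_j]$, so $|\theta_x|\le4\sqrt\ell$. Let

$$\Theta=\bigcup_{x\text{ even}}[\theta_x-2\varepsilon,\ \theta_x-\varepsilon)\subseteq[-5\sqrt\ell,5\sqrt\ell].$$

These intervals are disjoint by (1), which uses only (T1). Their total length is

$$|\Theta|=2^{n-1}\varepsilon\ge\frac{\varepsilon\sqrt\ell}{4\delta}.$$

The variable $Z$ is a sum of $\ell$ independent differences of two uniforms. By the local limit theorem for densities (Feller 1971, Section XV.5), the density of $Z/\sqrt\ell$ converges uniformly to that of $N(0,1/6)$. Thus $\mathbb P(Z\in\Theta)\ge c|\Theta|/\sqrt\ell$ for large $m$.

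Let $F$ be the event that at least one of the following three quantities is below $\ell/4$: the total mean of the last $\ell-1$ arcs of $Q$, the cost $\mu(Q')$, and $|J(\mu)|$. Hoeffding's inequality gives $\mathbb P(F)\le3e^{-c\ell}$. The event $F$ does not involve the first arc of $Q$, and given all other means $Z$ has density at most 1. Hence

$$\mathbb P(F\cap\{Z\in\Theta\})\le3e^{-c\ell}|\Theta|.$$

Outside $F$, the vector $\mu$ is $\delta$-tuned, and passing to $\mu^+$ raises each coordinate by at most $12\varepsilon/\ell$. Then $J(\mu^+)\ne J(\mu)$ requires some mean on $Q'$ to lie in $(3/4-12\varepsilon/\ell,\,3/4]$. This has probability at most $12\varepsilon$. Altogether, the conditional probability of $E_\varepsilon$ is at least

$$\Big(\frac{c}{\sqrt\ell}-3e^{-c\ell}\Big)|\Theta|-12\varepsilon .$$

As $m\to\infty$ we have $\ell\to\infty$ and $\delta\to0$. So this expression is at least $c\varepsilon/\delta$ for $m\ge m_0$, uniformly in $\varepsilon$.

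*Step 6: conclusion.* Since $\mathbb P(H)\ge1/2$, Lemma 2 applies with an absolute constant $\rho$. Both claims follow from $\ell/\delta\ge cML$, $\ \delta^2/\ell\ge1/(M^2L)$ and $\mathbb P(E_{\delta/2})\ge\rho/2$. ■

**Proof of Theorem 2.** Take $r=2$ and $W_j=1$, and let every link be one bundle. In the detours and ramps of level $j$, the first arc of each strand has known mean $2^{j-n-1}$. All other arcs of the links have known mean 0. Each trunk consists of two known arcs of mean 1 and one unknown arc. Denote the unknown means on $Q$ and $Q'$ by $\xi$ and $\xi'$. The network has $32n-2$ arcs, and $K=n$.

Let $\delta=2^{-n-1}$. We have $\gamma_j=\gamma_j'=0$ and $\alpha_j=\alpha_j'=2^{j-n-1}$, so (T1) and (T2) hold. A path through crossing $j$ costs at most $2^{j-n-1}\le1/2$ on each side, while each trunk costs at least 2. So (T3) holds, and $\mu$ is always $\delta$-tuned. Moreover,

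$$h_x=\xi'-\xi-\theta_x,\qquad\theta_x=(2x+2)2^{-n}-1 .$$

For even $x$, the numbers $\theta_x$ form a grid of spacing $2^{2-n}$ from $-1+2^{1-n}$ to $1-2^{1-n}$.

Fix $\varepsilon\le\delta/2$ and $\xi'\in[1/4,1/2]$. Then $|J(\mu)|=\ell=1$ and $J(\mu^+)=J(\mu)$. At least $2^{n-3}$ grid points lie in $[\xi'-1/2,\xi']$. For each of them, the condition $h_x\in[-2\varepsilon,-\varepsilon)$ defines an interval of values of $\xi$ that has length $\varepsilon$ and lies in $[0,1]$. These intervals are disjoint, so

$$\mathbb P(E_\varepsilon)\ge\tfrac14\,2^{n-3}\varepsilon=\frac{\varepsilon}{64\,\delta}.$$

Both claims follow from Lemma 2 and the inequality $\ln(1+y/4)\ge\frac14\ln(1+y)$. ■

**Proof of Lemma 3.** Let $\mu$ be generic. An action that meets $S^*$ has a response different from $S^*$, so $\Delta>0$. Let $S^\sharp$ be the path of cost $V-\Delta$. Since $S^\sharp$ is cheaper than $V$, every optimal action meets it. Let $F_a$ be the event that $\mu$ is generic, $\Delta\le\varepsilon$, and arc $a$ lies both in $S^\sharp$ and in some optimal action. It suffices to prove $\mathbb P(F_a)\le\varepsilon$.

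Fix all means other than $\mu_a$, so that the paths avoiding $a$ have distinct costs. The number $V_a=\max_{B\ni a}v(B,\mu)$ does not depend on $\mu_a$. It is the cost of a unique path $S_a$ avoiding $a$. Define

$$\psi(\mu_a)=\max\{v(B,\mu):B\cap S_a\ne\emptyset\}.$$

This function is continuous and piecewise linear, with slopes 0 and 1.

On $F_a$ we have $V=V_a$ and $S^*=S_a$. Hence $\psi(\mu_a)=\mu(S^\sharp)\in[V_a-\varepsilon,V_a]$. The order of the path costs is constant near a generic vector, so near $\mu_a$ the function $\psi$ equals the cost of $S^\sharp$. It therefore has slope 1 there.

The set $\psi^{-1}([V_a-\varepsilon,V_a])$ is an interval over which $\psi$ increases by at most $\varepsilon$. The part of it on which the slope is 1 has length at most $\varepsilon$. ■

**Proof of Theorem 3.** Let $T\ge2$, and let $n_a$ be the number of observations of arc $a$ before period $t$. Put $b=16\ln(T|\mathcal P|^2)$. For a set $D$ of at most $L$ arcs, define

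$$\sigma_t(D)=\sum_{a\in D}\frac1{n_a},\qquad w_t(D)=\min\Big\{2L,\sqrt{b\,\sigma_t(D)}\Big\},$$

with $1/0=\infty$.

*Step 1: posterior concentration.* Condition on $\mathcal U(\mu)$ and the history. The posterior density $p(u)$ is proportional to $\prod_au_a^{i_a}(1-u_a)^{n_a-i_a}$ on the convex set $\mathcal U(\mu)$, where $i_a$ counts the observed ones. The Hessian of $-\ln p$ dominates $\mathrm{diag}(n_a)$. Hence

$$p(u)\,p(u')\le p\big(\tfrac{u+u'}2\big)^2\exp\Big(-\tfrac14\sum_an_a(u_a-u_a')^2\Big).$$

Suppose $\sigma_t(D)<\infty$. Since $\lambda y-n_ay^2/4\le\lambda^2/n_a$, we obtain for every real $\lambda$

$$e^{\lambda u(D)}p(u)\cdot e^{-\lambda u'(D)}p(u')\le e^{\lambda^2\sigma_t(D)}\,p\big(\tfrac{u+u'}2\big)^2 .$$

The Prékopa–Leindler inequality states that nonnegative measurable functions with $\phi_1(u)\phi_2(u')\le\phi_3(\frac{u+u'}2)^2$ for all $u,u'$ satisfy $\int\phi_1\int\phi_2\le(\int\phi_3)^2$. We apply it as in Maurey (1991). Since $\mu$ and $\nu=\nu^t$ are conditionally independent with density $p$,

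$$\mathbb E\,e^{\lambda(\mu-\nu)(D)}\le e^{\lambda^2\sigma_t(D)}.$$

Chernoff's bound gives

$$\mathbb P\big(|(\mu-\nu)(D)|>w_t(D)/2\big)\le\frac{2}{T|\mathcal P|^2}.$$

When $w_t(D)=2L$ the event is empty, so this bound holds in all cases. Let $\mathcal G_t$ be the event that $|(\mu-\nu)(D)|\le w_t(D)/2$ for every set difference $D$ of two paths. Then $\mathbb P(\mathcal G_t^c)\le2/T$.

*Step 2: symmetrization.* We use the conditional exchangeability of $\mu$ and $\nu$, on which Russo and Van Roy (2014) also rely. Write $S^*=S^*(\mu)$. Since $\nu\in\mathcal U(\mu)$, we have $S^t=S^*(\nu)$ almost surely. Define

$$\Gamma_t=\mu(S^*)-\mu(S^t)\ge0,\qquad \Gamma_t'=\nu(S^t)-\nu(S^*)\ge0,$$

and let $\omega_t=w_t(S^t\setminus S^*)$ and $\omega_t'=w_t(S^*\setminus S^t)$. Then

$$\Gamma_t+\Gamma_t'=(\mu-\nu)(S^*\setminus S^t)-(\mu-\nu)(S^t\setminus S^*).$$

This is always at most $2L$, and on $\mathcal G_t$ it is at most $(\omega_t+\omega_t')/2$.

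Exchanging $\mu$ and $\nu$ preserves their joint law and the event $\mathcal G_t$, and it swaps primed and unprimed quantities. Therefore

$$\mathbb E[\Gamma_t;\mathcal G_t]=\tfrac12\mathbb E[\Gamma_t+\Gamma_t';\mathcal G_t]\le\mathbb E[\Gamma_t+\Gamma_t';\mathcal G_t,\ \omega_t\ge\omega_t'].$$

On the last event, $\Gamma_t\le\Gamma_t+\Gamma_t'\le\omega_t$. Also, $\Gamma_t=0$ implies $S^t=S^*$ and $\Gamma_t'=0$ almost surely. Summing over $t$ gives

$$\mathcal{BR}^{\rm TS}(T)\le4L+\mathbb E\sum_{t=1}^T\omega_t\,\mathbf 1\{0<\Gamma_t\le\omega_t\}. \tag{5}$$

*Step 3: positive gaps are at least $\Delta$.* The path $S^*$ is also a response under $\nu$, so $\nu(S^*)\le V(\nu)=\nu(S^t)$. If $B^t$ leaves $S^*$ open, then $\nu(S^t)\le\nu(S^*)$ as well. Since $\nu$ is almost surely generic, this forces $S^t=S^*$. Thus $\Gamma_t>0$ implies that $B^t$ meets $S^*$, and so $\Gamma_t\ge\Delta$.

*Step 4: the asymptotic bound.* Fix a path $S\ne S^*$, and let $d=|S\setminus S^*|$ and $\Gamma=\mu(S^*)-\mu(S)$. When $S$ is the response for the $(i+1)$th time, all its arcs have $n_a\ge i$, so $\omega_t\le\sqrt{bd/i}$. For $\Gamma>0$, the periods with response $S$ therefore contribute at most

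$$2L+\sum_{1\le i\le\min\{T,\,bd/\Gamma^2\}}\sqrt{bd/i}\ \le\ 2L+2bd\min\{\sqrt T,1/\Gamma\} \tag{6}$$

to the sum in (5). By Lemma 3, for $y\ge1$,

$$\mathbb E\min\{y,1/\Delta\}=\int_0^y\mathbb P(\Delta<1/u)\,du\le1+m\ln y. \tag{7}$$

So the path $S^\sharp$ of gap $\Delta$ contributes at most $2L+2bL+bLm\ln T$ in expectation. This equals $(16+o(1))\,mL\ln^2T$.

By Step 3, every other path $S$ that contributes has

$$\Gamma=\max\big\{|\mu(S^*)-\mu(S^\sharp)|,\ |\mu(S^*)-\mu(S)|\big\}.$$

Three distinct 0–1 vectors are never collinear. So, for any fixed triple of distinct paths, the two differences above are linearly independent forms in $\mu$. They have a bounded joint density with bounded support. The function $1/\max\{|x|,|y|\}$ is locally integrable on $\mathbb R^2$. Summing (6) over the finitely many triples, the remaining paths contribute $O(\ln T)$ in expectation, with a constant that depends on the network. This proves the first claim.

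*Step 5: the finite-horizon bound.* Let $\bar\Delta=\max\{\Delta,1/T\}$. In (5), the periods with $\omega_t<1/T$ contribute at most 1. The periods in which some arc is observed for the first time contribute at most $2mL$.

In any other contributing period, put $x_a=b/n_a$ for $a\in S^t\setminus S^*$ and $\Omega=(\sum_ax_a)^{1/2}$. Then $\Omega\ge\omega_t\ge\bar\Delta$. The arcs with $x_a<\bar\Delta^2/(2L)$ account for at most half of $\Omega^2$. Since also $\Omega\ge\sqrt{x_a}$,

$$\omega_t\le\Omega\le2\sum_{a:\ x_a\ge\bar\Delta^2/(2L)}\frac{x_a}{\max\{\bar\Delta,\sqrt{x_a}\}}.$$

Each pair $(a,n_a)$ appears in at most one period, because $a\in S^t$ is then observed. With $y=b/\bar\Delta^2$, these periods contribute at most

$$2m\Big(\sum_{1\le i\le y}\sqrt{b/i}+\sum_{y<i\le2Ly}\frac{b}{i\bar\Delta}\Big)\le\frac{2mb\,(3+\ln(2L))}{\bar\Delta}.$$

By (7), $\mathbb E[1/\bar\Delta]\le1+m\ln T$. Since $|\mathcal P|\le2^m$, we have $b\le C(m+\ln T)$. We may take $L\le m$, and the second claim follows. ■

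**Proof of Proposition 1.** Among arms with the same subset, keep only one with the largest constant, since TS plays no arm with a smaller one. Let $\mathcal P$ be the remaining family, and take $L=m$. Include the known constants in the definitions of $\Gamma_t$ and $\Gamma_t'$. They cancel in $\Gamma_t+\Gamma_t'$, so Steps 1 and 2 above apply with the cube in place of $\mathcal U(\mu)$, and (5) and (6) hold.

Let $S^\sharp$ be the second-best arm and $\Delta$ its gap. As in Step 4, the arms other than $S^\sharp$ contribute $O(\ln T)$.

If $a\in S^\sharp\setminus S^*$, then $S^*$ is the best arm without $a$, and $S^\sharp$ is the best arm containing $a$. In that case $\Delta=\tau_a-\mu_a$, where $\tau_a$ depends only on the other means. Hence

$$\mathbb P(a\in S^\sharp\setminus S^*,\ \Delta\le\varepsilon)\le\varepsilon .$$

Integrating as in (7) and summing over $a$ gives

$$\mathbb E\big[\,|S^\sharp\setminus S^*|\,\min\{\sqrt T,1/\Delta\}\big]\le m\big(1+\tfrac12\ln T\big).$$

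By (6), the arm $S^\sharp$ contributes at most $(16+o(1))\,m\ln^2T$. ■
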